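# A Lower Bound on the Noise Bias of Smooth Convex Misfit Functionals for Diffusion Coefficients in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex functionals used to identify a diffusion coefficient by stochastic approximation are biased under centered measurement noise. We prove two results on why this bias persists in dimension $d\ge2$, when the coefficient ranges over an open set of $L^\infty$. Consider any $C^5$ misfit functional which, for exact data, is convex, is stationary at the true coefficient, and has positive curvature there in the scaling direction. For an open dense set of true coefficients, some symmetric noise of small size $\sigma$ then causes a bias of at least $c\sigma^2$. The gradient of the modified output least-squares functional attains this order. We also show that an operator which is continuous in the data, monotone for all data, and unbiased for all centered noise of small variance carries no information on the coefficient. Both results hold for every source and every contrast. They concern one measurement per realization of the source, with noise that may depend on that realization. Both fail in dimension one, and two independent measurements remove the obstruction.

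**2020 Mathematics Subject Classification** 35R30, 49N45, 47H05, 62L20, 35B27

## 1 Introduction

Let $D\subset\mathbb R^d$ be a bounded domain, $(\Omega,\mathscr F,\mathbb P)$ a probability space with expectation $\mathbb E$, and $f\in L^2(\Omega;H^{-1}(D))$ a known source. A deterministic source corresponds to a one-point $\Omega$. Consider

$$-\nabla\cdot(a(x)\nabla u(\omega,x))=f(\omega,x)\ \text{ in }D,\qquad u=0\ \text{ on }\partial D.\tag{1}$$

Fix $0<m_0<m_1$, and let $\mathbb A$ be the interior of $\{m_0\le a\le m_1\}$ in $X=L^\infty(D)$. For $a\in\mathbb A$, the solution $U(a)$ belongs to $\mathbb V=L^2(\Omega;H^1_0(D))$, which we equip with the inner product $(u,v)=\mathbb E\int_D\nabla u\cdot\nabla v$.

The task is to recover $a^*$ from data $z=U(a^*)+\eta$. The noise $\eta$ is a $\mathbb V$-valued random variable on a second probability space, with expectation $\mathbf E$, and $\mathbf E\eta=0$. Thus the noise is centered for each $\omega$, but its law may depend on $\omega$.

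Hawks, Jadamba, Khan, Sama, and Yang [8] proposed projected stochastic approximation for identifying $a^*$, partly because that method is built for noisy experiments. Their convergence theorem needs a strongly monotone operator. They obtain one by regularizing the modified output least-squares (MOLS) functional

$$J_{\rm M}(a,z)=\tfrac12\mathbb E\int_Da|\nabla(U(a)-z)|^2,\qquad \partial_aJ_{\rm M}(a,z)h=\tfrac12\mathbb E\int_Dh\,(|\nabla z|^2-|\nabla U(a)|^2),$$

which is convex in $a$ for every $z$. Averaging does not remove the measurement noise from this gradient, since

$$\mathbf E\,\partial_aJ_{\rm M}(a^*,U(a^*)+\eta)h=\tfrac12\mathbf E\,\mathbb E\int_Dh|\nabla\eta|^2.\tag{2}$$

For example, if $z=(1\pm\sigma)U(a^*)$ with equal probabilities and $\sigma$ is small, the expected MOLS functional is minimized at $a^*/\sqrt{1+\sigma^2}$. The convex equation error (EE) functional, also tested in [8], gives $a^*/(1+\sigma^2)$. The third functional in [8], output least-squares (OLS), has no such bias but is nonconvex in general. We ask whether some other functional, or some monotone operator that is not a gradient, has both advantages.

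The convexity of MOLS is established in Knowles [10] and Gockenbach and Khan [6]. Hinze and Quyen [9] treated matrix coefficients, and Gong, Khan, Sama, and Zalinescu [7] studied random coefficients in mixed problems. The shrinkage above is the attenuation familiar from errors-in-variables regression, see Fuller [5]. Patel et al. [12] established attenuation for operator regression, and Ruzayqat, Bortz, and Dukić [13] used instrumental variables against noise bias in weak-form estimation. Such results analyze or correct particular estimators. We know of no earlier lower bound covering all smooth convex functionals, or all monotone operators, for (1).

Section 2 shows that for $d\ge2$ an operator that is monotone for all data and unbiased must vanish on exact data. Section 3 proves the $\sigma^2$ lower bound for smooth functionals. There, convexity is required only locally and only for exact data, and the noise is bounded and symmetric. Section 4 gives examples showing what becomes possible when the hypotheses are relaxed, and Section 5 records what remains open.

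## 2 Unbiased Monotone Variational Inequalities

We identify $v\in\mathbb V$ with $\nabla v\in\mathbb L:=L^2(\Omega\times D;\mathbb R^d)$. Let $\Gamma_a:\mathbb L\to\mathbb V$ be the projection that is orthogonal for the weight $a$. The map $U$ is also defined for symmetric elliptic matrix coefficients. For small scalar or matrix fields $H$,

$$U(a+H)-U(a)=\sum_{j\ge1}(-\Gamma_a\,a^{-1}H)^j\,\nabla U(a).\tag{3}$$

In particular $U$ is analytic. We denote its derivatives by $U'$ and $U''$.

For a unit vector $n$, put $P_n=n\otimes n$ and $\Lambda_n(s)=I+(s-1)P_n$. The symbol $\operatorname{Lim}$ denotes a limit along a fixed ultrafilter, taken weakly in Hilbert spaces. It exists for bounded families, is linear, and extends the ordinary limit.

**Lemma 1** *Let $d\ge2$ and $s_0>1$. Every matrix in $SL(d,\mathbb R)$ is a product of matrices $\Lambda_n(s)\Lambda_{n'}(1/s)$ with $n\perp n'$ and $1<s<s_0$. The convex hull of $SL(d,\mathbb R)$ is $\mathbb R^{d\times d}$.*

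*Proof* Taking powers and exchanging $n,n'$ gives all $s>0$. Hence the products include all symmetric positive definite matrices of determinant one. They therefore include $B\Delta B^{-1}=(B\Delta B^\top)(BB^\top)^{-1}$, where $\Delta$ is positive diagonal and $\det\Delta=|\det B|=1$. If $\Sigma$ is an elementary shear and $\Delta$ has distinct entries, then $\Sigma\Delta$ has this form. So the products include the shears, which generate $SL(d,\mathbb R)$.

Suppose that $\operatorname{tr}(QM)$ is bounded above for $M\in SL(d,\mathbb R)$. The choice $M=I+t\,p\otimes q$ with $p\perp q$ shows that $Q$ is a multiple of $I$. The trace is unbounded in both directions, so $Q=0$. Thus no half-space contains $SL(d,\mathbb R)$. □

The next lemma is the classical corrector formula for laminates, see [1]. Let $p_j^\lambda(x)$ be the indicator of $\lambda n\cdot x\in[\frac{j-1}N,\frac jN)+\mathbb Z$.

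**Lemma 2** *Let $a_1,\dots,a_N\in\mathbb A$ have pointwise arithmetic mean $\overline a$ and harmonic mean $\underline a$. Put $a_\lambda=\sum_ja_jp_j^\lambda$ and $A=\underline aP_n+\overline a(I-P_n)$. Then, as $\lambda\to\infty$,*

$$\|\nabla U(a_\lambda)-\Lambda_n(\underline a/a_\lambda)\nabla U(A)\|\to0.$$

*Proof* If $g\in L^2(\Omega\times D)$ and $p$ is bounded and periodic with mean zero, then

$$\operatorname{dist}\big(g\,p(\lambda n\cdot x)n,\mathbb V\big)\to0,\qquad\nabla\cdot\big(g\,p(\lambda n\cdot x)\tau\big)\to0\text{ in }\mathbb V^*\quad(\tau\perp n).\tag{4}$$

By linearity and density, it suffices to check this when $g$ is a function of $\omega$ times a test function. For the first limit, use the potential $\lambda^{-1}g\int_0^{\lambda n\cdot x}p$. For the second, note that $p(\lambda n\cdot x)\partial_\tau g$ tends weakly to zero in $L^2(D)$, which embeds compactly in $H^{-1}(D)$.

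Put $G_\lambda=\Lambda_n(\underline a/a_\lambda)\nabla U(A)$. We have

$$G_\lambda-\nabla U(A)=\sum_j\frac{\underline a}{a_j}\Big(p_j^\lambda-\frac1N\Big)P_n\nabla U(A),\qquad a_\lambda G_\lambda-A\nabla U(A)=\sum_ja_j\Big(p_j^\lambda-\frac1N\Big)(I-P_n)\nabla U(A).$$

By (4), $\operatorname{dist}(G_\lambda,\mathbb V)\to0$ and $\nabla\cdot(a_\lambda G_\lambda)+f\to0$. The energy estimate concludes the proof. □

Stochastic approximation with sampled operator $F(a,z)$ aims at the variational inequality for $\mathbf EF(\cdot,z)$. An interior point solves that inequality exactly when the mean operator vanishes there. Condition $(A_2)$ below therefore says that the true coefficient is a solution.

**Theorem 1** *Let $d\ge2$, and let $F:\mathbb A\times\mathbb V\to X^*$ satisfy:*

$(A_1)$ *$F(\cdot,z)$ is monotone for every $z\in\mathbb V$, and $F(a,\cdot)$ is continuous for every $a\in\mathbb A$.*

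$(A_2)$ *There is $\sigma>0$ such that $\mathbf EF(a,U(a)+\eta)=0$ for every $a\in\mathbb A$ and every centered, finitely valued $\eta$ with $\mathbf E\|\eta\|^2\le\sigma^2$.*

*Then $F(a,U(b))=0$ for all $a,b\in\mathbb A$.*

*Proof* **Step 1: affine structure.** Taking $\eta=0$ gives $F(a,U(a))=0$. Mixing a law with the point mass at zero then removes the variance restriction in $(A_2)$. Two-point and three-point laws show that $v\mapsto F(a,U(a)+v)$ is linear. Hence

$$F(a,z)h=(W(a)h,\,U(a)-z)$$

with $W(a):X\to\mathbb V$ bounded and linear. Monotonicity for all $z$ forces $(W(a)-W(b))(a-b)=0$.

Fix $a_0\in\mathbb A$ and put $W_0(k)=W(a_0+k)-W(a_0)$. Then $W_0(k)k=0$ and $W_0(k)l=-W_0(l)k$ for $k,l\in\mathbb A-a_0$. So $W_0(k)l$ extends to a skew-symmetric bilinear map $S:X\times X\to\mathbb V$. It is separately bounded, hence bounded, and

$$W(a)h-W(b)h=S(a-b,h).\tag{5}$$

Monotonicity with $z=U(b)$ gives

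$$(W(a)(b-a),\,U(b)-U(a))\ge0.\tag{6}$$

**Step 2: oscillating perturbations.** Fix a unit vector $e$. Let $\rho_e^\lambda=p_1^\lambda-p_2^\lambda$ be the square wave with $N=2$ and $n=e$. Order the finite measurable partitions $\mathscr P$ of $D$ by refinement, and define

$$w(a)=\operatorname{Lim}_{\mathscr P}\operatorname{Lim}_{\lambda}\sum_{Q\in\mathscr P}1_Q\rho_e^\lambda\,\partial_e\big[W(a)(1_Q\rho_e^\lambda)\big]\in L^2(\Omega\times D).$$

Let $\varepsilon=\sum_Q\varepsilon_Q1_Q$, with independent symmetric signs $\varepsilon_Q$. The sum equals $\mathbf E\big[\varepsilon\rho_e^\lambda\,\partial_eW(a)(\varepsilon\rho_e^\lambda)\big]$, so its norm is at most $\|W(a)\|$. The same bound applied to (5) gives $w(a+k)=w(a)+\ell(k)$, with $\ell:X\to L^2(\Omega\times D)$ bounded and linear.

In (6), take $b=a+h+\varepsilon\chi\rho_e^\lambda$, where $h,\chi$ are small and $\chi$ is constant on the cells of $\mathscr P$. Put $\theta=\chi^2/(a+h)$ and $A=(a+h)I-\theta P_e$. Lemma 2 gives

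$$\nabla U(b)=\nabla U(A)-\frac{\varepsilon\chi\rho_e^\lambda}{a+h}P_e\nabla U(A)+o(1).$$

Averaging over the signs and passing to the limits, we obtain

$$(W(a)h,\,U(A)-U(a))-\mathbb E\int_D\theta\,w(a)\,\partial_eU(A)\ge0.\tag{7}$$

By uniform approximation of $\chi$, this holds for all small $h,\theta\in X$ with $\theta\ge0$. Taking $h=0$ and the first order in $\theta$ yields

$$\mathbb E[w(a)\,\partial_eU(a)]\le0\quad\text{a.e. in }D,\text{ for every }a\in\mathbb A.\tag{8}$$

**Step 3: reversing the inequality.** Fix $a$, and call a constant $c$ a level if $ca\in\mathbb A$. Call $(v,\xi)\in L^2(\Omega\times D)\times\mathbb R^d$ *valid at level $c$* if, for every $b\in\mathbb A$,

$$\mathbb E[(w(b)+v)\,\xi\cdot\nabla U(b)]\le0\quad\text{a.e. on }\{b=ca\}.$$

By (8), the pair $(0,e)$ is valid at level 1. For layers with normal $n$, define

$$w_n=\operatorname{Lim}_{\mathscr P}\operatorname{Lim}_N\operatorname{Lim}_\lambda\sum_{Q\in\mathscr P}\sum_{j=1}^N1_Qp_j^\lambda\,\ell(a1_Qp_j^\lambda).$$

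Random signs bound these sums by $\|\ell\|\|a\|_\infty$. We claim that

$$(v,\xi)\text{ valid at level }c'\ \Longrightarrow\ \big(v+(c'-c)w_n,\ \Lambda_n(c/c')\xi\big)\text{ valid at level }c.\tag{9}$$

Given $b$, consider partitions in which $\{b=ca\}$ is a union of cells. For such a cell $Q$, put $b_j=b+(c'-c)a1_Qp_j^\lambda\in\mathbb A$. On $Q\cap\{p_j^\lambda=1\}$ we have $b_j=c'a$, and therefore

$$\mathbb E\big[\big(w(b)+v+(c'-c)\ell(a1_Qp_j^\lambda)\big)\,\xi\cdot\nabla U(b_j)\big]\le0.$$

On that set, Lemma 2 replaces $\nabla U(b_j)$ by $\Lambda_n(\underline b_N/(c'a))\nabla U(A_N)$, with an error tending to zero in $\mathbb L$. The means $\underline b_N$ and $A_N$ do not depend on $j$ or $\lambda$. They converge uniformly to $b$ and $bI$ as $N\to\infty$. Now multiply by $1_Qp_j^\lambda$, sum over $j$ and $Q$, and take the three limits in the order defining $w_n$. At each stage a weakly convergent factor multiplies a strongly convergent one, so the inequality persists. This proves (9).

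Apply (9) along the levels $1\to1+t\to1\to1-t\to1$, with normals $n',n,n',n$, where $n\perp n'$ and $t$ is small. The four additions to $v$ cancel. The vector $\xi$ is multiplied by $\Lambda_n(s)\Lambda_{n'}(1/s)$ with $s=(1-t^2)^{-1}$. By Lemma 1, the pair $(0,\xi)$ is valid at level 1 for every $\xi\ne0$. Taking $b=a$, we conclude that

$$\mathbb E[w(a)\nabla U(a)]=0\quad\text{a.e. in }D,\text{ for every }a\in\mathbb A.\tag{10}$$

**Step 4: the next order vanishes too.** Define the bounded linear map $L_n:X\to L^1(D)$ by $L_n\theta=\mathbb E[w(a)\,\partial_eU'(a)(\theta P_n)]$.

Apply (10) to $b_\pm=a\pm\chi\rho_n^\lambda$, for small $\chi\in X$. On $\{\chi=0\}$, both gradients $\nabla U(b_\pm)$ converge strongly to $\nabla U(A)$, where $A=aI-(\chi^2/a)P_n$. The fields $w(b_\pm)$ are bounded and have sum $2w(a)$. Hence $\mathbb E[w(a)\partial_eU(A)]=0$ on $\{\chi=0\}$.

Differentiation shows that $L_n\theta=0$ on $\{\theta=0\}$ for $\theta\ge0$. Consequently $L_n\theta=\theta L_n1$, first for indicators and then for all $\theta\in X$. On the other hand, (3) and (4) give

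$$\nabla U'(a)(\rho_n^\lambda P_n)=-a^{-1}\rho_n^\lambda P_n\nabla U(a)+o(1).$$

By (10), $\|L_n1\|_{L^1}=\|L_n\rho_n^\lambda\|_{L^1}\to0$. Thus $L_n=0$ for every $n$.

**Step 5: conclusion.** Replace $(h,\theta)$ by $(th,t\theta)$ in (7). By (10) and Step 4, the second term is $O(t^3)$. Hence

$$(W(a)h,\,U'(a)(hI-\theta P_e))\ge0\quad\text{for all }h\in X,\ \theta\ge0.$$

Letting $h$ tend to zero with either sign gives $(W(a)h,U'(a)(\theta P_e))=0$. Summing over an orthonormal basis of vectors $e$, we get

$$(W(a)h,\,U'(a)k)=0\quad\text{for all }a\in\mathbb A,\ h,k\in X.$$

The derivative of this identity in the direction $l$ shows that $(S(l,h),U'(a)k)$ is symmetric in $(k,l)$. It is also skew-symmetric in $(l,h)$, and a trilinear form with both properties vanishes. By (5), $(W(a)h,U'(b)k)=0$ for all $a,b\in\mathbb A$. Integration along the segment from $a$ to $b$ gives $F(a,U(b))=0$. □

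*Remark 1* The linearity in Step 1 is the principle behind Savage's characterization of losses that elicit a mean [14]. The remaining steps are specific to (1).

## 3 A Lower Bound for Convex Misfit Functionals

Theorem 1 uses rare large errors, and monotonicity for data far from every solution. For smooth functionals we can dispense with both. Their role is taken by small inclusions, inside which the gradient of an exact solution is strongly amplified. Amplification by repeated layering is known from the theory of composites, see Faraco [4].

### 3.1 Inclusions in a Constant Medium

Let $\mathcal L=L^2(\mathbb R^d;\mathbb R^{d\times d})$. Let $\Pi$ be the orthogonal projection onto gradients, acting on each column. Its Fourier symbol is $\xi\otimes\xi/|\xi|^2$. For scalar $k$, we write $\Pi k=\Pi(kI)$. For $\beta\in C_c(\mathbb R^d)$ with $\|\beta\|_\infty<1$, put

$$\Phi(\beta)=\sum_{j\ge1}(-\Pi\beta)^jI.$$

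This is the unique element of the range of $\Pi$ with $\Pi[(1+\beta)\Phi+\beta I]=0$. It is harmonic on open sets where $\beta$ is constant.

Fix $0<\delta\le1/3$, and let $\mathscr B=\{\beta\in C_c(\mathbb R^d):\|\beta\|_\infty<\delta\}$. Let $\mathscr S_c$ be the set of matrices $I+\Phi(\beta_0)(\zeta)$, where $\beta_0\in\mathscr B$ and $1+\beta_0=c$ near $\zeta$.

**Lemma 3** *(i) Let $\beta_0\in\mathscr B$ satisfy $1+\beta_0=c$ on an open set $Z$. Put $M=I+\Phi(\beta_0)$ and $\beta_0^{R,\zeta}=\beta_0(\zeta+\cdot/R)$. If $\beta\in C_c(\mathbb R^d)$ and $\|c+c\beta-1\|_\infty<\delta$, then*

$$\Phi(\beta_0^{R,\zeta}+c\beta)-\Phi(\beta_0^{R,\zeta})\to\Phi(\beta)M(\zeta)\quad\text{in }\mathcal L$$

*as $R\to\infty$, locally uniformly in $\zeta\in Z$.*

*(ii) If $d\ge2$, the convex hull of $\mathscr S_1$ is $\mathbb R^{d\times d}$.*

*Proof* (i) Denote the difference by $\Delta_R$ and the claimed limit by $\Delta$. They satisfy

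$$\Pi[(1+\beta_0^{R,\zeta}+c\beta)\Delta_R+c\beta M(\zeta+\cdot/R)]=0,\qquad\Pi[(c+c\beta)\Delta+c\beta M(\zeta)]=0.$$

For large $R$, the energy estimate gives

$$(1-\delta)\|\Delta_R-\Delta\|\le\|(1+\beta_0^{R,\zeta}-c)\Delta\|+\|c\beta\,(M(\zeta+\cdot/R)-M(\zeta))\|\to0.$$

(ii) Let $c,c'\in(1-\delta,1+\delta)$ and $\theta=c'/c-1$, so that $|\theta|<1$. Choose $\chi\in C_c(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. Put $\beta_\epsilon(y)=\theta\chi(\Lambda_n(1/\epsilon)y)$.

In the variable $\Lambda_n(1/\epsilon)y$, the symbol of $\Pi$ tends a.e. to $P_n$ as $\epsilon\to0$. By the series, $\Phi(\beta_\epsilon)$ converges in $L^2$, in this variable, to $((1+\theta\chi)^{-1}-1)P_n$. Hence $I+\Phi(\beta_\epsilon)$ comes arbitrarily close to $\Lambda_n(c/c')$ at points near which $\beta_\epsilon=\theta$. Inserting $\beta_\epsilon$ by (i), we obtain

$$\Lambda_n(c/c')\,\overline{\mathscr S_c}\subset\overline{\mathscr S_{c'}}.$$

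Use this twice, from $1$ to $c'$ and back, with orthogonal normals. Since $I\in\mathscr S_1$, Lemma 1 gives $SL(d,\mathbb R)\subset\overline{\mathscr S_1}$. The convex hull of $\mathscr S_1$ is therefore dense, and a dense convex subset of $\mathbb R^{d\times d}$ is the whole space. □

### 3.2 The Bias Is at Least Quadratic in the Noise Level

**Theorem 2** *Let $d\ge2$ and let $O\subset\mathbb A$ be open. Let $J$ be a real function of class $C^5$ on a neighborhood of $O\times U(O)$ in $X\times\mathbb V$. Assume that for all $a,b\in O$:*

$(B_1)$ *$\partial_aJ(a,U(a))=0$.*

$(B_2)$ *$\partial_a^2J(a,U(b))$ is positive semidefinite.*

$(B_3)$ *$\partial_a^2J(a,U(a))[a,a]>0$.*

*Then for every $a^*$ in an open dense subset of $O$, there are a unit vector $v\in\mathbb V$ and constants $c,\sigma_0>0$ with the following property. If $0<\sigma<\sigma_0$ and $\eta=\pm\sigma v$ with equal probabilities, then $\mathbb J_\sigma=\mathbf EJ(\cdot,U(a^*)+\eta)$ satisfies*

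$$\|D\mathbb J_\sigma(a)\|_{X^*}\ge c\sigma^2\quad\text{whenever }\|a-a^*\|_\infty\le c\sigma^2.$$

*In particular, $\mathbb J_\sigma$ has no critical point within distance $c\sigma^2$ of $a^*$.*

*Proof* Put $B(a)=\partial_z^2\partial_aJ(a,U(a))$. If $B(a^*)\ne0$, choose a unit $v$ with $B(a^*)[v,v]\ne0$. Then

$$D\mathbb J_\sigma(a^*)=\tfrac12\sigma^2B(a^*)[v,v]+o(\sigma^2).$$

The map $D\mathbb J_\sigma$ is Lipschitz near $a^*$, uniformly for small $\sigma$, so the estimate follows. The set $\{B\ne0\}$ is open, and it remains to show that it is dense. Suppose otherwise. After shrinking $O$, we have $B=0$ on $O$.

**Step 1: the Hessian.** Define $W(a):X\to\mathbb V$ by $(W(a)h,v)=-\partial_z\partial_aJ(a,U(a))[h,v]$, and write

$$\partial_aJ(a,U(a)+v)h=-(W(a)h,v)+\mathcal R(a,v)h.$$

The remainder $\mathcal R$ and its first two $v$-derivatives vanish at $v=0$ for all $a\in O$. Hence $\partial_a\mathcal R=O(\|v\|^3)$ and $\partial_v\mathcal R=O(\|v\|^2)$.

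Fix $a\in O$, suppress it from the notation, and put $T(k,h)=(W'(a)k)h$. The chain rule gives

$$\partial_a^2J(a,U+v)[k,h]=(Wh,U'k)-(T(k,h),v)+O\big(\|h\|_\infty(\|k\|_\infty\|v\|^3+\|U'k\|\|v\|^2)\big).\tag{11}$$

The Hessian is symmetric for every small $v$. So $T$ is symmetric, and $(Wh,U'k)=(Wk,U'h)$ throughout $O$. Differentiating the last identity in the direction $l$ gives

$$(T(l,h),U'k)+(Wh,U''(k,l))=(T(l,k),U'h)+(Wk,U''(h,l)).\tag{12}$$

**Step 2: profiles of small perturbations.** Choose $\delta\le1/3$ such that $a+a\kappa\in O$ whenever $\|\kappa\|_\infty<\delta$. Put $\Gamma=\Gamma_a$ and $G=\nabla U(a)$, extended by zero outside $D$. For $x\in\mathbb R^d$, $r>0$, $k\in C_c(\mathbb R^d)$, and $\Xi\in\mathcal L$, define on $D$

$$\kappa_{x,r}(y)=k\Big(\frac{y-x}r\Big),\qquad k_{x,r}=a\,\kappa_{x,r},\qquad\Xi^{x,r}(\omega,y)=\Xi\Big(\frac{y-x}r\Big)G(\omega,x).$$

Write $\mathcal M_r\psi=r^{-d}\int_{\mathbb R^d}\psi(x)\,dx$, so that $\mathcal M_r\|\Xi^{x,r}\|^2\le\|\Xi\|^2\|G\|^2$. We say that a family $v_{x,r}\in\mathbb L$ has *profile* $\Xi$ if $\mathcal M_r\|v_{x,r}-\Xi^{x,r}\|^2\to0$ as $r\to0$. Three rules hold.

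* The family $\kappa_{x,r}G$ has profile $kI$, by continuity of translations in $L^2$.
* Multiplication by $\kappa_{x,r}$ changes a profile $\Xi$ into $k\Xi$.
* Applying $\Gamma$ changes a profile $\Xi$ into $\Pi\Xi$.

By density and dominated convergence in $x$, the third rule reduces to two cases. If the columns of $\Xi$ are gradients of test functions, then $\Gamma\Xi^{x,r}=\Xi^{x,r}$ for $x\in D$ and small $r$. If they are divergence free, then $\Gamma(a^{-1}\Xi^{x,r})=0$. In that case $\|\Gamma\Xi^{x,r}\|\le C\|(a-a(x))\Xi^{x,r}\|=o(r^{d/2})$ for a.e. $x\in D$, by Lebesgue's differentiation theorem.

Apply these rules to the geometrically convergent series (3). For $\beta\in\mathscr B$, the families

$$U(a+\beta_{x,r})-U(a),\qquad U'k_{x,r},\qquad U''(k_{x,r},l_{x,r})$$

have the respective profiles $\Phi(\beta)$, $-\Pi k$, and $\Psi(k,l):=\Pi(k\,\Pi l+l\,\Pi k)$.

**Step 3: the limit problem.** Let $|k|,|l|\le1$ be supported in a cube of side $L$, and let $Q$ be a bounded bilinear form on $X$. Then

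$$\mathcal M_r\|Wk_{x,r}\|^2+\mathcal M_r\|T(k_{x,r},l_{x,r})\|^2\le CL^d,\qquad|\mathcal M_rQ(k_{x,r},k_{x,r})|\le CL^d\|Q\|.\tag{13}$$

Indeed, the functions $k_{(j)}=k_{x+rLj,r}$, $j\in\mathbb Z^d$, have essentially disjoint supports, and only finitely many are nonzero. With independent signs,

$$\sum_{i,j}\|T(k_{(i)},l_{(j)})\|^2=\mathbf E\Big\|T\Big(\sum_i\varepsilon_ik_{(i)},\sum_j\varepsilon_j'l_{(j)}\Big)\Big\|^2\le C.$$

In the same way, $\sum_j\|Wk_{(j)}\|^2\le C$ and $|\sum_jQ(k_{(j)},k_{(j)})|\le C\|Q\|$. Integration over $x\in[0,rL)^d$ proves (13).

We can therefore define $\mathsf Wk,\mathsf T(k,l)\in\mathcal L$ by

$$(\mathsf Wk,\Xi)=\operatorname{Lim}_{r\to0}\mathcal M_r(Wk_{x,r},\Xi^{x,r}),\qquad(\mathsf T(k,l),\Xi)=\operatorname{Lim}_{r\to0}\mathcal M_r(T(k_{x,r},l_{x,r}),\Xi^{x,r}).$$

Here $\Xi^{x,r}$ may be replaced by any family with profile $\Xi$. The map $\mathsf W$ is linear, and $\mathsf T$ is bilinear and symmetric. For $k,l$ as in (13), the norms of $\mathsf Wk$ and $\mathsf T(k,l)$ are at most $CL^{d/2}$. Both maps commute with translations, because $G(\cdot+r\zeta)\to G$ in $L^2$.

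Apply $(B_2)$ and (11) with $b=a+\beta_{x,r}$, in the direction $k_{x,r}$. The remainder is at most $Ce_r(x)^{3/2}$, where $e_r(x)=\mathbb E\int_{|y-x|<Cr}|G|^2$. Since $\sup_xe_r\to0$ and $\mathcal M_re_r$ is bounded, its average tends to zero. Hence

$$(\mathsf T(k,k),\Phi(\beta))\le\mathsf g(k):=-(\mathsf Wk,\Pi k)\quad\text{for all }k\in C_c(\mathbb R^d),\ \beta\in\mathscr B.\tag{14}$$

**Step 4: amplification.** Fix $k$, supported in a cube of side $L$, and put $\varphi(\Xi)=(\mathsf T(k,k),\Xi)$. We show that $\varphi(\Phi(\beta))=0$ for all $\beta\in\mathscr B$.

Let $M_0=I+\Phi(\beta_0)(\zeta_0)\in\mathscr S_1$. Choose a closed ball $K$ centered at $\zeta_0$, near which $\beta_0=0$. Write $k^y=k(\cdot-y)$. Translation invariance gives

$$\int_K\varphi(\Phi(\beta_0^{R,\zeta}))\,d\zeta=R^{-d}\int_{[0,L)^d}\Big(\sum_{j:\,y+Lj\in RK}\mathsf T(k^{y+Lj},k^{y+Lj}),\ \Phi(\beta_0)(\cdot/R)\Big)\,dy.$$

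The sum equals $\mathbf E\,\mathsf T(\tilde k,\tilde k)$, where $\tilde k=\sum_j\varepsilon_jk^{y+Lj}$ is bounded by $\|k\|_\infty$ and supported in a cube of side $O(R)$. Both entries of the inner product thus have norm $O(R^{d/2})$, and the integral stays bounded as $R\to\infty$.

Now apply (14) to $\beta_0^{R,\zeta}+\beta$, average over $\zeta\in K$, and let $R\to\infty$. Lemma 3(i) and the mean value property of harmonic functions give

$$\sup_{\beta\in\mathscr B}\varphi(\Phi(\beta)M_0)<\infty.$$

The matrices $M_0$ with this property form a convex set. By Lemma 3(ii), it contains $I$ and $-I$. Thus $m:=\sup_{\beta\in\mathscr B}|\varphi(\Phi(\beta))|$ is finite.

A second use of Lemma 3(i) gives $|\varphi(\Phi(\beta)M_0)|\le2m$ for all $M_0\in\mathscr S_1$. By convexity this holds for every matrix $M_0$, which forces $\varphi(\Phi(\beta))=0$. Polarizing in $k$ and differentiating at $\beta=0$, we get $(\mathsf T(k,l),\Pi h)=0$. The limit of (12) is therefore

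$$(\mathsf Wh,\Psi(k,l))=(\mathsf Wk,\Psi(h,l))\quad\text{for all }h,k,l\in C_c(\mathbb R^d).\tag{15}$$

**Step 5: directions of vanishing curvature.** Choose orthogonal unit vectors $n,n'$ and a nonzero $\chi\in C_c(\mathbb R^d)$ with $|\chi|\le1$. Put

$$l=\chi\cos(\mu\,n\cdot y),\qquad k=\chi\cos(\lambda\,n'\cdot y),\qquad h=kl.$$

By Plancherel's theorem, $\epsilon_\lambda:=\|\Pi k-kP_{n'}\|+\|\Pi(\chi^2k)P_n\|\to0$ as $\lambda\to\infty$. For fixed $\lambda$ and $\mu\to\infty$, the same theorem gives $\Pi l=lP_n+o(1)$ and $\Pi h=hP_n+o(1)$. Since $P_nP_{n'}=0$, it follows that

$$\Psi(k,l)=\Pi h+O(\epsilon_\lambda)+o(1),\qquad\Psi(h,l)=2\Pi(kl^2)P_n+o(1)\rightharpoonup\Pi(\chi^2k)P_n.$$

The norms of $\mathsf Wh$ and $\mathsf Wk$ are uniformly bounded, and $\mathsf Wk$ does not depend on $\mu$. So (15) yields $\limsup_{\mu\to\infty}|\mathsf g(h)|\le C\epsilon_\lambda$. A diagonal choice gives functions $|h_i|\le1$, supported in a fixed cube, such that

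$$\mathsf g(h_i)\to0,\qquad\int h_i\,\Pi h_i\to\tfrac14\Big(\int\chi^4\Big)P_n.\tag{16}$$

**Step 6: return to the scaling direction.** Let $|k|\le1$ be any continuous function supported in that cube. For $(s,t)$ in a fixed small square around $(1,1)$, put

$$\gamma_r(s,t)=\mathcal M_r\,\partial_a^2J(sa,U(ta))[k_{x,r},k_{x,r}].$$

This function is nonnegative by $(B_2)$. By (13), it is bounded in $C^2$, uniformly in $r$ and $k$. Taylor's formula therefore gives $\gamma_r+|\nabla\gamma_r|\le C\gamma_r^{1/2}$ at $(1,1)$. Moreover $\operatorname{Lim}\gamma_r(1,1)=\mathsf g(k)$.

The identity $U(ta)=U(a)/t$ implies $U'a=-U$ and $U''(a,\cdot)=-2U'$. At $(1,1)$, formula (11) gives

$$\partial_t\gamma_r=-\mathcal M_r(T(k_{x,r},k_{x,r}),U'a),\qquad(\partial_s+\partial_t)\gamma_r=\mathcal M_r(T(a,k_{x,r}),U'k_{x,r})-2\gamma_r.$$

Insert these into (12), with the three directions $a,k_{x,r},k_{x,r}$. We obtain

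$$\mathcal M_r(Wa,U''(k_{x,r},k_{x,r}))=-(4\gamma_r+\partial_s\gamma_r+2\partial_t\gamma_r)(1,1).$$

Put $Y=\Gamma^*Wa\in\mathbb L$. The left side equals $2\mathcal M_r(\kappa_{x,r}Y,\Gamma\kappa_{x,r}G)$. By Step 2 and continuity of translations of $Y$, it converges to $2\big(Y,(\int k\,\Pi k)G\big)$. Hence

$$\Big|\Big(Y,\Big(\int k\,\Pi k\Big)G\Big)\Big|\le C\,\mathsf g(k)^{1/2}.$$

By (16), $(Y,P_nG)=0$ for every unit vector $n$. Summing over an orthonormal basis gives

$$0=(Y,G)=(Wa,U)=-(Wa,U'a)=-\partial_a^2J(a,U(a))[a,a].$$

This contradicts $(B_3)$. □

*Remark 2* If $f\ne0$, both MOLS and EE satisfy $(B_1)$–$(B_3)$. By (2), MOLS has $\|D\mathbb J_\sigma(a^*)\|_{X^*}=\sigma^2/2$ for every unit $v$. The order of the gradient bound is therefore optimal. A regularizer that does not depend on the data cannot cancel the effect, because it leaves $D\mathbb J_\sigma-D\mathbb J_0$ unchanged. Identity (12) is the symmetry of the cubic form of a divergence in information geometry [2].

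## 4 Examples

**Example 1** (Both theorems fail for $d=1$.) Let $D=(0,1)$. Let $\phi_1,\dots,\phi_{2N}$ be the functions $\sqrt2\cos2\pi jx$ and $\sqrt2\sin2\pi jx$, $1\le j\le N$, and let $Q_N$ be the $L^2$ projection onto their span. Take $f=-\sum_iY_i\,\partial_x\phi_i$, with $Y_i$ orthonormal in $L^2(\Omega)$. Then

$$\partial_xU(a)=\sum_iY_i\,\frac1a\Big(\phi_i-\frac{\int\phi_i/a}{\int1/a}\Big).\tag{17}$$

Since $\sum_i\phi_i^2=2N$, we have

$$F(a,z):=\sum_i\phi_i\,\mathbb E[Y_i\,\partial_x(z-U(a))]=\sum_i\phi_i\,\mathbb E[Y_i\,\partial_xz]-\frac{2N}a+\frac{Q_N(1/a)}{a\int1/a}.$$

This operator is affine in $z$ and satisfies $(A_2)$. Because $\|Q_N(1/a)\|_\infty\le\sqrt{2N}/m_0$, its last term is Lipschitz in $L^2$ with constant $C(m_0,m_1)\sqrt N$. Thus

$$\langle F(a,z)-F(b,z),a-b\rangle\ge\big(2N/m_1^2-C\sqrt N\big)\|a-b\|_{L^2}^2.$$

For large $N$, the operator $F$ is unbiased and strongly monotone in $L^2$, without regularization.

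For such $N$, the same inequality gives $\|U'(a)h\|\ge c\|h\|_{L^2}$. Formula (17) gives $|(U(a)-U(b),U''(a)(h,h))|\le C_N\|a-b\|_\infty\|h\|_{L^2}^2$. So the unbiased functional $\frac12\|U(a)-z\|^2$ satisfies $(B_1)$–$(B_3)$ on small balls.

**Example 2** (Two measurements suffice in every dimension.) Let $z,\tilde z$ measure the same field $U(a^*)$, with independent centered errors of finite variance. Put

$$J(a,z,\tilde z)=\tfrac12\mathbb E\int_Da\,\nabla(U(a)-z)\cdot\nabla(U(a)-\tilde z)=\tfrac12\mathbb E\Big[\langle f,U(a)-z-\tilde z\rangle+\int_Da\nabla z\cdot\nabla\tilde z\Big].$$

This differs from MOLS by an affine function of $a$, so it is convex for all data. Its mean over the noise is exactly $J_{\rm M}(a,U(a^*))$. The use of replicates is classical [5], and losses of several observations are studied in [3]. Averaging more one-measurement gradients, as the sample rate in [8] does, leaves (2) unchanged.

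**Example 3** (For random sources, the dependence of the noise on $\omega$ matters.) Let $f=\sum_{i=1}^NY_if_i$, with $Y$ standard Gaussian. Suppose that the noise has finite variance and the same law for every $\omega$. The weight $\vartheta=(|Y|^2-N)/2$ satisfies $\mathbb E\vartheta=0$ and $\mathbb E[\vartheta YY^\top]=I$. Hence the convex functional

$$J(a,z)=\tfrac12\mathbb E\Big[\langle f,U(a)\rangle+\vartheta\int_Da|\nabla z|^2\Big]$$

has mean $J_{\rm M}(a,U(a^*))$, up to a constant. For a deterministic source, Theorems 1 and 2 apply to ordinary additive noise.

**Example 4** (Monotonicity toward the solution alone is attainable.) Consider the search direction of Kügler's derivative-free Landweber method [11],

$$F(a,z)h=\mathbb E\int_Dh\,\nabla U(a)\cdot\nabla(z-U(a)).$$

It satisfies $(A_2)$, and the weak form of (1) gives

$$\langle F(a,U(a^*)),a-a^*\rangle=\mathbb E\int_Da^*|\nabla(U(a)-U(a^*))|^2\ge0.$$

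So monotonicity in Theorem 1 cannot be weakened to this one-point inequality.

## 5 Concluding Remarks

For $d\ge2$ and coefficients in an open subset of $L^\infty$, no smooth functional satisfying $(B_1)$–$(B_3)$ improves the order of the noise bias in the MOLS gradient. An operator that is monotone for all data and continuous in the data can be unbiased only if it carries no information on the coefficient. Example 1 shows that this obstruction can be absent in one dimension, where the experiments of [8] are set.

The constant in Theorem 2 depends on the functional and on $a^*$. Both proofs use arbitrarily fine perturbations, so they do not cover a fixed finite element space or a set bounded in a strong norm. We have also not determined whether Theorem 2 extends to operators that are not gradients and are monotone only for nearly exact data.
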